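\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\textsc{Reg}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Regret Analysis for Non-stationary Kernel Bandits\\ without Prior Knowledge}
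\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the dynamic regret bound of Hong, Li and Tewari for their kernel bandit algorithm ADA-OPKB. The algorithm and its constants are unchanged. The bound holds with high probability and adapts to both the number of changes and the total variation of the rewards. Our proof charges each round to one of the dyadic intervals on which the algorithm may replay an old strategy, and then counts the charged intervals. It needs no partition of time into nearly stationary pieces and no bound on the total number of restarts. A single comparison lemma supplies all the required properties of the reward estimates.
\end{abstract}

\section{Introduction}

In the kernel bandit problem \cite{srinivas}, a learner collects noisy rewards from an unknown function in a reproducing kernel Hilbert space (RKHS). When the function moves over time, the difficulty is commonly measured by its number of changes or by its total variation. The learner seldom knows either.

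Hong, Li and Tewari \cite{hong} showed that one algorithm, ADA-OPKB, adapts to both measures. With the linear kernel its regret is nearly minimax optimal. The algorithm occasionally replays earlier strategies and restarts when the new estimates disagree with the old ones.

Their proof follows the plan of Chen et al.\ \cite{chen} and Wei and Luo \cite{wei} and takes some eighteen lemmas. It cuts time greedily into nearly stationary intervals and assigns an excess regret to each. It then finds a replay length suited to that excess and counts the replays that fit inside the interval. Much of this work arises because the intervals of the analysis do not line up with the intervals on which replays occur.

In this paper, we work directly with the latter intervals. The simplification has three parts.

\begin{itemize}
\item We charge each round to the shortest dyadic interval around it that is either scheduled for replay or unsafe, meaning that a later strategy has large regret on it. This one rule pays for the replays and for the undetected changes.
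\item We use the non-stationarity budgets only in one counting inequality for disjoint intervals of a fixed scale. It controls the drift within blocks and the cost of restarts, for both budgets.
\item We prove one comparison lemma between true and empirical gaps, in which either may serve as the reference. One choice rules out false alarms. The other shows that a passed test certifies all later strategies at once.
\end{itemize}

\subsection{Related Work}

\paragraph{Non-stationary Linear/Kernel Bandits}
We know of no other proof of the bound in \cite{hong}. The MASTER reduction \cite{wei} applied to GPUCB has a worse dependence on the information gain \cite{hong}. Iwazaki and Takeno \cite{iwazaki} and Cai and Scarlett \cite{cai} prove lower bounds. The upper bounds of \cite{iwazaki}, and those of Hu et al.\ \cite{hu} for linear bandits, need the variation budget in order to reach their best rates. Rumi et al.\ \cite{rumi} adapt to an unknown number of switches in unconstrained linear bandits. Zhang \cite{zhang} does so, in expectation, for multi-armed bandits with an oblivious adversary.

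\paragraph{Replay-based Algorithms}
Random exploration at several time scales was developed by Auer et al.\ \cite{auer} and Chen et al.\ \cite{chen}. We keep from this literature the observation that few chances to detect a change can go by before one is taken \cite{chen,wei,suk,hong}. Dyadic intervals are also a standard tool for adaptive regret \cite{daniely,zhang}.

\paragraph{Optimization-based Algorithms}
Lemma~\ref{lem:op} is a weaker form of a lemma in \cite{hong}. We reprove it by the first-order argument familiar from optimal design \cite{kiefer} and the log-determinant barrier \cite{foster}. The estimator and its moment bounds come from \cite{camilleri,hong}. Bounding an estimation error by a fraction of the gap, inductively over blocks, is an idea of Agarwal et al.\ \cite{agarwal}. Using a passed test in place of that induction appears in \cite{chen,hong}. Our comparison lemma merges these two arguments.

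\section{Problem Statement}

The action set $\X$ has $N\ge2$ elements and the horizon is $T\ge2$. Reward functions $r_1,\dots,r_T:\X\to\mathbb{R}$ are fixed before play begins. In round $t$ the learner chooses $x_t$ and observes $y_t=r_t(x_t)+\eta_t$. The noises are independent and centered, and $|\eta_t|\le B'$.

\begin{assumption}[Kernel bandit]\label{ass}
Each $r_t$ has norm at most $B$ in the RKHS of a positive semi-definite kernel $\kappa$ with $\kappa(x,x)\le1$. The learner knows $\kappa$, $B$ and $B'$.
\end{assumption}

As in \cite{hong}, we divide the rewards by $B+B'$. Then $r_t$ has RKHS norm at most $1$, and $|r_t(x)|,|y_t|\le1$. The unknown budgets $V_T$ and $L_T$ satisfy
\[
\sum_{t<T}\|r_{t+1}-r_t\|_\infty\le V_T,\qquad 1+\sum_{t<T}\mathbb{I}\{r_{t+1}\ne r_t\}\le L_T .
\]
For $f:\X\to\mathbb{R}$ let $\gap(f)=\max f-f$, and put $\Delta_t=\gap(r_t)$, so that $0\le\Delta_t\le2$. The dynamic regret is $\Reg_T=\sum_{t\le T}\Delta_t(x_t)$.

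\subsection{Preliminaries and Notations}

\paragraph{Feature Mapping}
Fix $\varphi:\X\to\mathbb{R}^N$ with $\kappa(x,x')=\varphi(x)^\top\varphi(x')$. Then $r_t(x)=\varphi(x)^\top\theta_t$ with $\|\theta_t\|_2\le1$. Let $\sigma>0$ be a constant and $\lambda=\sigma/T$. For a distribution $P$ on $\X$, define
\[
S(P)=\lambda I+\sum_xP(x)\varphi(x)\varphi(x)^\top,\qquad v_P(x)=\varphi(x)^\top S(P)^{-1}\varphi(x).
\]

\paragraph{Maximum Information Gain}
We use the definition of \cite{hong}, namely $\gamma=\gamma_T=\max_P\log\det(S(P)/\lambda)$. We assume $\gamma>0$, since otherwise all reward functions vanish. The optimal design $\pi(\mathcal{A})$ is a maximizer of $\log\det S(P)$ over distributions on $\mathcal{A}\subseteq\X$.

\paragraph{Martingale Inequalities}
We use two textbook facts. By Ville's inequality, a nonnegative supermartingale started at $1$ ever exceeds $e^z$ with probability at most $e^{-z}$. By the Azuma--Hoeffding inequality, a sum of $T$ adapted $[0,2]$-valued variables exceeds the sum of their conditional means by more than $\sqrt{2Tz}$ with probability at most $e^{-z}$.

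\paragraph{Other Notations}
We write $\ip{P}{f}=\sum_xP(x)f(x)$. Inequalities between functions on $\X$ are pointwise. The expectation $\mathbb{E}_t$ conditions on everything that precedes the draw of $x_t$, including the current replay schedule. We set $r_t=r_T$ for $t>T$. The notation $\tO$ hides the dependence on $\sigma$ and powers of $\log(T/\delta)$, but no dependence on $N$.

\section{Main Result}

We prove the main theorem of \cite{hong}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, ADA-OPKB, which is given neither $V_T$ nor $L_T$, satisfies
\[
\Reg_T\le\tO\Big(\min\Big\{\sqrt{\gamma_TL_TT\log N},\ (\gamma_TV_T\log N)^{1/3}T^{2/3}+\sqrt{\gamma_TT\log N}\Big\}\Big).
\]
\end{theorem}

Inequality (\ref{eq:explicit}) below gives the bound with explicit constants.

\paragraph{Relation to Previous Work}
Table~\ref{tab} shows what becomes of each part of the original proof. No result of \cite{hong} is assumed.

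\begin{table}[h]
\centering
\caption{Comparison of the Two Proofs}\label{tab}
\smallskip
\begin{tabular}{p{0.17\textwidth}p{0.43\textwidth}p{0.30\textwidth}}
\toprule
Task & Hong et al.\ \cite{hong} & This paper\\
\midrule
Strategies & Two KKT systems, and a further variance bound for the bias & One first-order inequality\\
Gap estimates & Separate lemmas for cumulative blocks, replays and passed replays & One comparison lemma\\
Regret in a block & Greedy partition, excess regret, a replay index for each piece, alignment of replays & One charging rule\\
Budgets & Bounds on the numbers of pieces and epochs, and H\"older's inequality over pieces, blocks and epochs & One counting inequality\\
\bottomrule
\end{tabular}
\end{table}

\section{Algorithm and Analysis}

\subsection{The ADA-OPKB Algorithm}

Algorithm~\ref{alg} restates ADA-OPKB with its subroutines written inline. The constants are those fixed in the appendix of \cite{hong}:\footnote{The parameter $\beta_j$ of \cite{hong} equals $2\gamma/\eps_j$. The pseudocode there prints $Q^{(m_t)}$ in the definition of $P^{(j)}$. We read this as $Q^{(j)}$, as the analysis there does.}
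\begin{gather*}
\ell_0=\log\frac{8T\log_2T}{\delta},\qquad \ell=\ell_0+\log N,\qquad E=\lceil4\gamma\ell\rceil,\qquad\alpha=\frac{\sigma}{4\ell},\qquad c_0=40+16\sqrt\alpha,\\
n_m=2^mE,\qquad\mu_m=\tfrac12\,2^{-m/2},\qquad\eps_m=c_0\mu_m .
\end{gather*}
Note that $n_m\mu_m^2=E/4\ge\gamma\ell$. If $P_t$ is the distribution of $x_t$ and $\I$ is an interval, the estimates are
\[
\hR_t(x)=\varphi(x)^\top S(P_t)^{-1}\varphi(x_t)\,y_t,\qquad\hR_\I=\frac1{|\I|}\sum_{t\in\I}\hR_t,\qquad\hD_\I=\gap(\hR_\I).
\]

\begin{algorithm}[h]
\caption{One epoch of ADA-OPKB \cite{hong}. Play stops after round $T$.}\label{alg}
\For{$j=0,1,\dots$}{
Let block $j$ be the next $n_j$ rounds, and let $\cC(j)$ be the union of blocks $0,\dots,j$.\\
\eIf{$j=0$}{
Set $G_0=0$ and $P^{(0)}=\pi(\X)$.
}{
Set $G_j=\hD_{\cC(j-1)}$ and find a minimizer $P^\star$ of $\ip{P}{G_j}-(\eps_j/\gamma)\log\det S(P)$.\\
Set $Q^{(j)}=\frac12P^\star+\frac12\pi(\{x:G_j(x)\le\alpha\eps_j\})$ and $P^{(j)}=(1-\mu_j)Q^{(j)}+\mu_j\pi(\X)$.
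}
For $m=0,\dots,j$, cut the block into $2^{j-m}$ intervals of length $n_m$, the \emph{slots of level $m$}.\\
Schedule each slot of level $m$ independently with probability $2^{(m-j)/2}$.\\
\For{each round $t$ of the block}{
Let $m_t$ be the lowest level of a scheduled slot containing $t$. Play $x_t\sim P_t=P^{(m_t)}$.\\
If a scheduled slot ends at $t$ and fails test (\ref{eq:test}), restart: a new epoch begins at $t+1$.
}
}
\end{algorithm}

A scheduled slot $\I$ of level $m$ in block $j$ \emph{passes the test} if
\begin{equation}\label{eq:test}
\hD_\I\le4\hD_{\cC(k)}+4\eps_{m\wedge k}\quad\text{and}\quad\hD_{\cC(k)}\le4\hD_\I+4\eps_{m\wedge k}\qquad\text{for all }0\le k<j .
\end{equation}
The slot of level $j$ is the whole block and is always scheduled. Block $j$ is reached only if $(2^j-1)E<T$. Hence $j\le\log_2T$, and at most $M=1+\lfloor\log_2T\rfloor$ levels occur. The symbols $\cC(k)$, $G_k$ and $P^{(k)}$ always refer to the epoch under discussion.

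\subsection{Analysis of the Estimates and the Test}

The first lemma says that each strategy has small empirical regret and estimates the empirically good actions with small variance. See Appendix~\ref{app:op} for the proof.

\begin{lemma}\label{lem:op}
For $j\ge0$ we have $v_{P^{(j)}}\le\gamma/\mu_j$ and $v_{P^{(j)}}\le4\gamma(1+G_j/\eps_j)$. For $j\ge1$ we have $\ip{Q^{(j)}}{G_j}\le(1+\alpha)\eps_j/2$.
\end{lemma}

An \emph{$m$-sample} is a scheduled slot of level $m$, or an interval $\cC(m)$, that is played to its end within its epoch. It has at least $n_m$ rounds, and $m_t\le m$ in each of them. The next lemma is proved in Appendix~\ref{app:compare}.

\begin{lemma}[Comparison]\label{lem:compare}
There is an event $\mathcal{G}$ of probability at least $1-\delta/2$ on which the following holds. Let $\I$ be any $m$-sample and $s$ any round with $\|r_t-r_s\|_\infty\le\mu_m$ for all $t\in\I$. Let $h$ be either $\Delta_s$ or $\hD_\I$, and let $b\ge1$. Then
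\[
\hD_{\cC(k)}\le4h+b\eps_k\ \text{ for all }k<m\qquad\Longrightarrow\qquad|\hD_\I-\Delta_s|\le\tfrac12h+b\eps_m .
\]
\end{lemma}

\begin{definition}
An interval is \emph{$m$-calm} if $\|r_t-r_s\|_\infty\le\mu_m$ for all of its rounds $s,t$. A slot $\I$ of level $m$ in block $j$ is \emph{calm} if it is $m$-calm. It is \emph{safe} if, with $A=14+3\alpha$,
\[
\ip{P^{(k)}}{\Delta_t}\le A\eps_m\qquad\text{for all }t\in\I\text{ and }m<k\le j .
\]
\end{definition}

Both properties of a slot are determined before the schedule of its block is drawn. The two choices of $h$ in Lemma~\ref{lem:compare} give the two parts of the following lemma, proved in Appendix~\ref{app:test}.

\begin{lemma}\label{lem:test}
The following hold on $\mathcal{G}$.
\begin{enumerate}
\item[(a)] An epoch that ends with a restart in block $j$ has at least $n_j$ rounds and is not $j$-calm.
\item[(b)] A calm scheduled slot that passes the test is safe.
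\end{enumerate}
\end{lemma}

\subsection{Analysis of ADA-OPKB}

We now give the full proof of Theorem~\ref{thm:main}. Assign to a slot of level $m$ the \emph{weight} $w_m$, where
\[
w_m=n_m\mu_m=\tfrac12\sqrt{En_m},\qquad\text{and put}\qquad\Lambda=\min\big\{\sqrt{EL_TT},\ (EV_T)^{1/3}T^{2/3}\big\}.
\]
We show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:explicit}
\Reg_T\le25Ac_0\,\ell_0M^2\big(\Lambda+\sqrt{ET}\big).
\end{equation}
Since $\Reg_T\le2T$, we may assume $E\le T$.

\paragraph{Step 1: Charging Rounds to Slots}
Call a slot \emph{marked} if it is scheduled or unsafe. Charge round $t$ to the marked slot of lowest level in its block that contains it. One exists because the whole block is scheduled. If this level is $m\ge1$, then $m_t\ge m$ and the slot of level $m-1$ containing $t$ is safe. Therefore
\[
\ip{P_t}{\Delta_t}\le A\eps_{m-1}=\sqrt2Ac_0\mu_m .
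\]
The final bound also holds for $m=0$, because $\Delta_t\le2$. Call a slot \emph{entered} if its first round is played within its epoch, and let $W$ be the total weight of the marked entered slots over the whole run. A slot of level $m$ is charged by at most $n_m$ rounds, so
\begin{equation}\label{eq:charge}
\sum_{t\le T}\ip{P_t}{\Delta_t}\le\sqrt2Ac_0W .
\end{equation}

\paragraph{Step 2: Marked Slots in a Block}
Fix a block of index $j$ and a level $m\le j$, and let $p=2^{(m-j)/2}=w_m/w_j$. Call the entered slots of this level \emph{finished}, except for the last one. A finished slot is played to its end, and it passes the test if it is scheduled.

Condition on the history before the schedule is drawn. This fixes the chronological list $U$ of the calm unsafe slots of level $m$. Each of the following events has probability at most $e^{-\ell_0}$.
\begin{itemize}
\item More than $2/p+\ell_0$ slots of level $m$ are scheduled. Indeed, their number $Z$ satisfies $\mathbb{E}e^Z=(1+(e-1)p)^{1/p^2}\le e^{2/p}$.
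\item The list $U$ begins with $\lceil\ell_0/p\rceil$ unscheduled slots. Indeed, $(1-p)^{\ell_0/p}\le e^{-\ell_0}$.
\end{itemize}
Neither event is possible for $m=j$. Take a union bound over the first round of the block and over $m<j$. With probability at least $1-2T(\log_2T)e^{-\ell_0}=1-\delta/4$, neither event ever occurs. From now on, suppose that this is the case and that $\mathcal{G}$ holds.

The finished members of $U$ form an initial segment of $U$, and none is scheduled, by Lemma~\ref{lem:test}(b). So there are at most $\ell_0/p$ of them. Set aside the finished slots that are not calm. Every other marked entered slot is the last entered one, a scheduled one, or a finished member of $U$. As $\ell_0\ge2$, these slots have total weight at most
\begin{equation}\label{eq:block}
\big(1+(2/p+\ell_0)+\ell_0/p\big)w_m\le4\ell_0w_j .
\end{equation}

\paragraph{Step 3: Using the Budgets}
Suppose that $q$ disjoint intervals in $[1,T]$ each have at least $n_m$ rounds and that none is $m$-calm. Then $qn_m\le T$, $q\le L_T$ and $q\mu_m\le V_T$. Hence
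\[
(qw_m)^2=q\,(qn_m)(n_m\mu_m^2)\le L_TTE,\qquad(qw_m)^3=(q\mu_m)(qn_m)^2(n_m\mu_m^2)\le V_TT^2E,
\]
that is,
\begin{equation}\label{eq:count}
qw_m\le\Lambda .
\end{equation}

We apply this twice. First, the finished slots of a given level are disjoint across the whole run. So the slots set aside in Step 2 have total weight at most $M\Lambda$.

Second, let $J_i$ be the index of the last block of epoch $i$. By Lemma~\ref{lem:test}(a), inequality (\ref{eq:count}) applies to the epochs that end with a restart and have $J_i=m$. For the final epoch, $n_{J_i}\le T+E\le2T$ and thus $w_{J_i}\le\sqrt{ET}$. It follows that
\begin{equation}\label{eq:epochs}
\sum_iw_{J_i}\le M\Lambda+\sqrt{ET}.
\end{equation}

\paragraph{Step 4: Total Regret}
Sum (\ref{eq:block}) over levels, blocks and epochs, and add the slots set aside. The geometric sum $\sum_{j\le J}w_j\le4w_J$ and (\ref{eq:epochs}) give
\[
W\le16\ell_0M\sum_iw_{J_i}+M\Lambda\le17\ell_0M^2\big(\Lambda+\sqrt{ET}\big).
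\]
By Azuma--Hoeffding, $\Reg_T\le\sum_t\ip{P_t}{\Delta_t}+\sqrt{2T\ell_0}$ except with probability $e^{-\ell_0}\le\delta/4$. Together with (\ref{eq:charge}), this proves (\ref{eq:explicit}). The failure probabilities add up to at most $\delta/2+\delta/4+\delta/4$.

If $\gamma\ge1$, then $E=\tO(\gamma\log N)$, and the theorem follows from (\ref{eq:explicit}) because $L_T\ge1$. If $\gamma<1$, the theorem holds for any algorithm. Indeed, a point mass in the definition of $\gamma$ gives $\kappa(x,x)\le\lambda(e^\gamma-1)\le2\lambda\gamma$. Then $|r_t|\le\sqrt{2\lambda\gamma}$ and $\Reg_T\le2\sqrt{2\sigma\gamma T}$. \qed

\begin{remark}
Other budgets require a change only in Step 3. For $\rho>0$, let $V^{(\rho)}$ be the maximum of $\sum_i\|r_{t_i}-r_{s_i}\|_\infty^\rho$ over families of disjoint intervals $[s_i,t_i]$. Then
\[
(qw_m)^{\rho+2}=(q\mu_m^\rho)(qn_m)^{\rho+1}(n_m\mu_m^2)\le V^{(\rho)}T^{\rho+1}E .
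\]
So (\ref{eq:explicit}) also holds, on the same event, with $\Lambda=\inf_{\rho>0}(EV^{(\rho)}T^{\rho+1})^{1/(\rho+2)}$.
\end{remark}

\section{Conclusion}

We have proved the regret bound of ADA-OPKB by counting dyadic slots. The counting uses only the replay schedule and the two properties in Lemma~\ref{lem:test}, and the kernel matters only in establishing those properties. It would be interesting to see whether the same charging rule shortens the analyses of other replay-based algorithms, such as those of \cite{chen,wei}.

\appendix

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:op}}\label{app:op}

Apply $1-1/z\le\log z$ to the eigenvalues of $S(P)/\lambda$. For every $P$ this gives
\[
\ip{P}{v_P}=\Tr\big(I-\lambda S(P)^{-1}\big)\le\log\det(S(P)/\lambda)\le\gamma .
\]
Let $P^\star$ minimize $\ip{P}{G}-(\eps/\gamma)\log\det S(P)$, where $\eps>0$ and $\min G=0$. The gradient of this objective is $G-(\eps/\gamma)v_P$. Its derivative at $P^\star$ toward the point mass at any $x$ is nonnegative, so
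\[
\ip{P^\star}{G}+\frac\eps\gamma\,v_{P^\star}(x)\le G(x)+\frac\eps\gamma\ip{P^\star}{v_{P^\star}}\le G(x)+\eps .
\]
Both terms on the left are nonnegative. Thus $v_{P^\star}\le\gamma(1+G/\eps)$, and choosing $x$ with $G(x)=0$ gives $\ip{P^\star}{G}\le\eps$. The case $G=0$ gives $v_{\pi(\X)}\le\gamma$, which settles $j=0$.

Let $j\ge1$. If $P\ge aP'$ with $0<a\le1$, then $S(P)\succeq aS(P')$ and so $v_P\le v_{P'}/a$. The two variance bounds therefore follow from $P^{(j)}\ge\mu_j\pi(\X)$ and $P^{(j)}\ge P^\star/4$. The last claim holds because $Q^{(j)}$ is the average of $P^\star$ and a distribution supported on $\{G_j\le\alpha\eps_j\}$. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

\paragraph{One round}
Write $S_t=S(P_t)$ and $v_t=v_{P_t}$. We have $\mathbb{E}_t[\varphi(x_t)\varphi(x_t)^\top]=S_t-\lambda I$, and hence $\mathbb{E}_t\hR_t(x)=r_t(x)-\lambda\varphi(x)^\top S_t^{-1}\theta_t$. Using Cauchy--Schwarz, $\theta_t^\top S_t^{-1}\theta_t\le1/\lambda$, $|y_t|\le1$ and Lemma~\ref{lem:op}, we get
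\begin{equation}\label{eq:moments}
\begin{gathered}
|\mathbb{E}_t\hR_t(x)-r_t(x)|\le\sqrt{\lambda v_t(x)},\qquad|\hR_t(x)|\le\sqrt{v_t(x)v_t(x_t)}\le\gamma/\mu_{m_t},\\
\mathbb{E}_t[\hR_t(x)^2]\le\varphi(x)^\top S_t^{-1}(S_t-\lambda I)S_t^{-1}\varphi(x)\le v_t(x).
\end{gathered}
\end{equation}

\paragraph{The event $\mathcal{G}$}
We use the usual Freedman-type argument \cite{beygelzimer}. Fix a level $m$, an action $x$, a round $a$ and a sign. Put
\[
\xi=\frac{\mu_m}{4\gamma},\qquad X_t=\pm\big(\hR_t(x)-\mathbb{E}_t\hR_t(x)\big)\,\mathbb{I}\{m_t\le m\}.
\]
The index $m_t$ is known before $x_t$ is drawn, so $\mathbb{E}_tX_t=0$. Also $\xi X_t\le1$ by (\ref{eq:moments}). Since $e^z\le1+z+z^2$ for $z\le1$, the process $\exp\sum_{t=a}^{a'}(\xi X_t-\xi^2\mathbb{E}_t[X_t^2])$ is a supermartingale in $a'$. Let $\mathcal{G}$ be the event that none of these processes ever exceeds $e^\ell$. By Ville's inequality, $\mathcal{G}$ fails with probability at most $2MNTe^{-\ell}\le\delta/2$.

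On $\mathcal{G}$, for all $\I$ and $s$ as in the lemma, (\ref{eq:moments}) gives
\begin{equation}\label{eq:conc}
|\hR_\I-r_s|\le\mu_m+\frac{\ell}{\xi|\I|}+\max_{t\in\I}\Big(\xi v_t+\sqrt{\lambda v_t}\Big),
\end{equation}
where the first term accounts for $\|r_t-r_s\|_\infty\le\mu_m$. The rest of the proof is deterministic, so $h$ may depend on the observations.

\paragraph{From the hypothesis to rewards}
Put $u=4h/\eps_m+2b$. For $1\le k\le m$ the hypothesis says $G_k\le4h+b\eps_{k-1}$, so $G_k/\eps_k\le u$. The last inequality also holds for $k=0$. By Lemma~\ref{lem:op}, $v_t\le4\gamma(1+u)$ for all $t\in\I$. Moreover, $T\ge|\I|\ge n_m\ge\gamma\ell/\mu_m^2$ implies $\ell/(\xi|\I|)\le4\mu_m$ and $\lambda\gamma\le4\alpha\mu_m^2$. Substituting in (\ref{eq:conc}) and using $\sqrt{1+u}\le1+u/2$, we obtain
\[
|\hR_\I-r_s|\le\mu_m\Big(6+u+4\sqrt\alpha\,(1+u/2)\Big)\le\frac{\eps_m}8(2+u)\le\frac h2+\frac{b\eps_m}2 .
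\]
The second inequality uses $c_0=40+16\sqrt\alpha$, and the third uses $b\ge1$.

\paragraph{From rewards to gaps}
Of the two functions $r_s$ and $\hR_\I$, let $f$ be the one with $\gap(f)=h$ and let $g$ be the other. Everywhere, $g\le f+h+b\eps_m/2=\max f+b\eps_m/2$. At a maximizer of $f$ we have $h=0$, so $g\ge\max f-b\eps_m/2$ there. Hence $|\max f-\max g|\le b\eps_m/2$, and
\[
|\gap(f)-\gap(g)|\le|\max f-\max g|+|f-g|\le\tfrac12h+b\eps_m .
\]
This is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}

(a) The epoch contains blocks $0,\dots,j-1$ and the slot that failed the test. So it has at least $(2^j-1)E+E=n_j$ rounds. Suppose it is $j$-calm, and let $s$ be its first round. We claim that, for $m\le j$, every $m$-sample $\I$ of the epoch satisfies
\[
\tfrac12\Delta_s-\eps_m\le\hD_\I\le\tfrac32\Delta_s+\eps_m .
\]
This follows by induction on $m$ from Lemma~\ref{lem:compare} with $h=\Delta_s$ and $b=1$. The hypothesis of that lemma is empty for $m=0$, and otherwise follows from the claim for the samples $\cC(k)$ with $k<m$. Consequently, any $m$-sample $\I$ and any $k$-sample $\I'$ of the epoch satisfy
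\[
\hD_\I\le\tfrac32\Delta_s+\eps_m\le3\hD_{\I'}+3\eps_k+\eps_m\le4\hD_{\I'}+4\eps_{m\wedge k}.
\]
So every test in the epoch is passed, a contradiction.

\medskip\noindent
(b) Let $\I$ be such a slot, of level $m$ in block $j$, and let $t\in\I$ and $m<k\le j$. The second inequality in (\ref{eq:test}) lets us apply Lemma~\ref{lem:compare} with $s=t$, $h=\hD_\I$ and $b=4$. Combining its conclusion with the first inequality in (\ref{eq:test}) for $\cC(k-1)$ gives
\[
\Delta_t\le\tfrac32\hD_\I+4\eps_m\le6G_k+10\eps_m .
\]
By Lemma~\ref{lem:op} and $\Delta_t\le2$,
\[
\ip{P^{(k)}}{\Delta_t}\le\ip{Q^{(k)}}{\Delta_t}+2\mu_k\le3(1+\alpha)\eps_k+10\eps_m+2\mu_k\le A\eps_m .
\]
Hence $\I$ is safe. \qed

\end{document}
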